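\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Preemption Versus Blocking in G/G/1/1 Systems:\\ Sharp Age Bounds for an Optimized Periodic Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare blocking with preemption in service when each discipline is given the interarrival distribution that suits it best. Service times are i.i.d.\ with an arbitrary known distribution. For a fixed arrival process, either discipline can be worse than the other by an unbounded factor. We show that preemption can lose very little once the source is optimized. First, the average age of information of a preemptive server with a periodic source, optimized over the period, is at most twice the mean service time. Next, this age is at most $R_1\approx1.21646$ times the minimum age of a non-preemptive server, even one that gives instantaneous feedback to its source. Here $R_1$ solves $9(R-1)(2R-1)^2=4$, and the bound is attained. Without feedback, the worst case ratio of the optimized preemptive age to the optimized blocking age lies between $1.2164$ and $1.2165$. Under a constraint on the update rate, we find the best constant against the non-preemptive server with feedback, which is at most $1.221$. Finally, without a rate constraint, we compare the periodic source with all causal bufferless policies, which may use feedback to decide both when to sample and when to preempt. We determine the best constant through an explicit equation and show that it lies between $1.3$ and $1.301$.
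\end{abstract}

\section{Introduction}

A server without a buffer has to discard something when an update arrives during a service. It can block the new update and keep the work already done, or it can preempt the old update and work on fresher information. Either choice can be very costly in terms of the age of information (AoI). A blocking server can be held up by one long service, and a preemptive server can be interrupted so often that it delivers almost nothing. However, a designer who chooses the discipline can often choose the update times as well. It is then natural to compare the disciplines after each has been given its best source.

The two disciplines have mostly been studied for a given arrival process. References \cite{Kaul12,Costa16} treat exponential interarrival and service times. Reference \cite{Najm16} shows that preemption can hurt under gamma distributed service, and reference \cite{Najm17} gives the average age of both M/G/1/1 systems. General distributions are analyzed in \cite{Soysal19,Inoue19,Talak18,Kesidis19}. Reference \cite{Bedewy19} shows that a non-preemptive policy is within an additive gap of the optimum when service times are new better than used. Rules that preempt only some updates are tuned for Poisson arrivals in \cite{Moltafet25,Akar26}.

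A second line of work lets the source observe the server. References \cite{Yates15,Sun17} find the optimal non-preemptive policy, which waits after short services. Reference \cite{Arafa19} combines waiting with a constant preemption cutoff, and reference \cite{Champati20} shows that a constant cutoff minimizes the peak age. Recently, \cite{Li26} derived optimality equations for joint sampling and preemption, solved them numerically for general service times, and showed that a finite mean service time suffices for a finite age. To our knowledge, none of these works gives a distribution-free bound on the loss of a server that always preempts, with a source that receives no feedback, relative to these policies.

Our starting point is an observation of Soysal and Ulukus \cite[Section IV-A]{Soysal19}. In their gamma distributed examples, blocking has the smaller age after the arrival rate is optimized, whereas preemption has the smaller age in the M/M/1/1 system. They also observe that the preemptive age is sensitive to the shape of the interarrival distribution. This leads to the question of this paper: \emph{if both the rate and the shape of the interarrival distribution are optimized, how much better than preemption can blocking be?}

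The answer is a factor of about $1.2164$, in the worst case over all service time distributions. We first derive an upper bound on the optimized age of a preemptive server with a periodic source (Theorem~\ref{thm:basic}). From it, we obtain the exact worst case ratio $R_1\approx1.21646$ to the optimal non-preemptive policy with feedback (Theorem~\ref{thm:block}). This determines the worst case ratio to blocking without feedback to within $10^{-4}$ (Corollary~\ref{cor:block}). We also find the exact constant against the non-preemptive policy with feedback when the update rate is constrained, and it is only slightly larger (Theorem~\ref{thm:rate}).

We then allow the competing policy to use feedback for preemption as well as for sampling, with no constraint on the update rate. The optimal age in this class has no known closed form for general service times. Nevertheless, we determine the exact worst case ratio, which lies between $1.3$ and $1.301$ (Theorem~\ref{thm:causal}). All of these results come from one observation. The statement that no period achieves a given age is a differential inequality for the service time distribution, and this inequality can be integrated.

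\section{System Model}

A source sends updates through a single server with no buffer. The service times are i.i.d.\ copies of a random variable $S$ with values in $(0,\infty)$, cdf $F$, and complementary cdf $\bar F$. The designer knows $F$. We write $x^+=\max(x,0)$ and
\begin{align}
M(y)=E[\min(S,y)]=\int_0^y\bar F(t)\,dt .
\end{align}
The age $\Delta(t)$ is the time since the generation of the last delivered update. The average age is $\limsup_{T\to\infty}\frac1T E\int_0^T\Delta(t)\,dt$. If a completion coincides with an arrival, the completion is processed first. In a G/G/1/1 system, the interarrival times are i.i.d.\ copies of $Y\geq0$, independent of the service times, with $0<E[Y^2]<\infty$.

\subsection{Blocking Discipline}

Here, updates that find the server busy are lost. Let $G$ be the time from one accepted arrival to the next. Then $G\geq S$, where $S$ is the service time of the first of the two, and $E[G]\geq E[Y]$. The average age is \cite[Section III]{Soysal19}
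\begin{align}
\Delta^b_{\rm G/G}=E[S]+\frac{E[G^2]}{2E[G]} .\label{eq:block}
\end{align}
It is infinite unless $E[S^2]<\infty$. When $E[S^2]<\infty$, we define for $m\geq0$
\begin{align}
\Delta^w(m)=E[S]+\inf\left\{\frac{E[G^2]}{2E[G]}:\ G\geq S,\ E[G]\geq m,\ E[G^2]<\infty\right\},\label{eq:wait}
\end{align}
and $\Delta^w=\Delta^w(0)$. Every blocking system satisfies $\Delta^b_{\rm G/G}\geq\Delta^w(E[G])\geq\Delta^w$. By \cite{Yates15,Sun17}, $\Delta^w(m)$ is the minimum age of a non-preemptive server whose source has instantaneous feedback and generates updates at an average rate of at most $1/m$. Our proofs use only the definition (\ref{eq:wait}).

The unconstrained optimum of \cite{Yates15,Sun17} can be written as
\begin{align}
\Delta^w=E[S]+\beta,\qquad\text{where $\beta>0$ solves}\quad E\big[((S-\beta)^+)^2\big]=\beta^2 .\label{eq:beta}
\end{align}
Indeed, $E[G^2]-2\beta E[G]=E[(G-\beta)^2]-\beta^2\geq0$ whenever $G\geq S$, with equality for $G=\max(S,\beta)$.

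\subsection{Preemption in Service Discipline}

Here, every arrival replaces the update in service. Combining the last two terms of \cite[Theorem 6]{Soysal19}, the average age is
\begin{align}
\Delta^p_{\rm G/G}=\frac{E[Y^2]}{2E[Y]}+\frac{E[M(Y)]}{E[F(Y)]};\label{eq:pre}
\end{align}
see also \cite{Inoue19,Talak18}. For a periodic source with period $y>0$, it equals
\begin{align}
D(y)=\frac y2+\frac{M(y)}{F(y)} .\label{eq:D}
\end{align}
A zero denominator gives an infinite age. The last term of (\ref{eq:D}) is the mean running time of an algorithm that is restarted every $y$ time units \cite{Luby93}. We define
\begin{align}
\Delta^p_*(m)=\inf\{D(y):y\geq m,\ y>0\},\qquad \Delta^p_*=\Delta^p_*(0).
\end{align}

\subsection{Causal Bufferless Policies}
\label{sec:causal-model}

In the most general model, a controller sees every completion immediately, and it may start a fresh update or discard the current one at any time. Discarded updates cannot be resumed. Since nothing is learned during a service except whether it has ended, such a policy is a sequence of \emph{stages}. At the start of a stage, the controller chooses $y\in(0,\infty]$. It then either idles for time $y$, or serves a fresh update with cutoff $y$. In the second case the stage lasts $\min(S,y)$, and the update is delivered if $S\leq y$.

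The choices may depend on the past and on randomness that is independent of the service times. The initial age is a finite constant, and only finitely many stages start in any bounded interval. We denote the infimum of the average age over these policies by $\Delta^c$. This is the generate-at-will problem of \cite{Li26} without action costs. An exogenous arrival process can be made part of the independent randomness, so the class contains both G/G/1/1 disciplines and the policies of \cite{Moltafet25,Akar26,Arafa19}.

\section{Preemption Versus Blocking}

For a fixed source, there is no bound on the ratio of the two ages in either direction. With Poisson arrivals of rate $\lambda$, we have \cite{Najm17}
\begin{align}
\Delta^b_{\rm M/G}=\frac1\lambda+\frac{\lambda E[S^2]}{2(1+\lambda E[S])}+E[S],\qquad
\Delta^p_{\rm M/G}=\frac1{\lambda E[e^{-\lambda S}]} .\label{eq:poisson}
\end{align}
The first is infinite when $E[S^2]=\infty$, and the second grows exponentially in $\lambda$ when $S$ is deterministic. In this section, we first bound the optimized preemptive age. We then compare it with blocking, without and with a rate constraint.

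\subsection{Age for Deterministic Interarrival and General Service Times}

\begin{theorem}
\label{thm:basic}
Consider a preemptive server with a periodic source and any service time distribution with finite mean. For every $t\geq0$,
\begin{align}
\Delta^p_*(t)\leq E[S]+\frac t2+\sqrt{E[S]\,E[(S-t)^+]} .\label{eq:basic}
\end{align}
In particular, $\Delta^p_*\leq2E[S]$. Equality holds in the last inequality if and only if $S$ is uniform on $[0,2E[S]]$.
\end{theorem}

We prove Theorem~\ref{thm:basic} in Section~\ref{sec:pf-basic}. For comparison, (\ref{eq:poisson}) and Jensen's inequality show that the optimized Poisson source gives an age of at most $eE[S]$, with equality for deterministic service.

The uniform distribution belongs to a family for which a whole interval of periods is optimal. For $s\in[\frac12,\frac23]$, define $a_s\in[0,\frac23]$ and $c_s\in[\frac23,1]$ by
\begin{align}
s=\frac12+\frac{a_s^2}{8(1-a_s)},\qquad c_s=2-2s .\label{eq:ac}
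\end{align}
Let $S^{(s)}$ have the cdf
\begin{align}
F_s(y)=\begin{cases}0,& y<a_s,\\ 1-\dfrac{c_s-y}{2s},& a_s\leq y\leq c_s,\\ 1,&y>c_s.\end{cases}\label{eq:Fs}
\end{align}
This is an atom at $a_s$ followed by a constant density. It is the uniform distribution on $[0,1]$ for $s=\frac12$, and it is deterministic for $s=\frac23$.

\begin{lemma}
\label{lem:family}
Let $S=S^{(s)}$. Then $E[S]=s$, and $D(y)=1$ for all positive $y\in[a_s,c_s]$. Moreover, $\Delta^p_{\rm G/G}\geq1$ for every interarrival distribution. In particular, $\Delta^p_*=1$.
\end{lemma}

We prove Lemma~\ref{lem:family} in Section~\ref{sec:pf-family}.

\subsection{Age for Optimized Interarrival Times}

The next theorem compares a periodic source that has no feedback with the best non-preemptive policy that has feedback.

\begin{theorem}
\label{thm:block}
Let $R_1\approx1.21646$ be the real root of $9(R-1)(2R-1)^2=4$. For any service time distribution with $E[S^2]<\infty$, and with $\beta$ as in (\ref{eq:beta}),
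\begin{align}
\Delta^p_*\leq E[S]+\frac\beta2+\frac12\big(6E[S]\beta^2\big)^{1/3}\leq R_1\Delta^w .\label{eq:main}
\end{align}
Both inequalities are equalities for $S=S^{(s)}$ with $s=\frac{2R_1-1}{R_1(6R_1-5)}$.
\end{theorem}

We prove Theorem~\ref{thm:block} in Section~\ref{sec:pf-block}. For the extremal distribution, feedback is of almost no use to the non-preemptive server. As a result, the theorem also answers our question about G/G/1/1 systems.

\begin{corollary}
\label{cor:block}
Let each discipline be optimized over all interarrival distributions. Then, with the supremum taken over service times with $E[S^2]<\infty$,
\begin{align}
1.2164<\sup_S\frac{\inf_Y\Delta^p_{\rm G/G}}{\inf_Y\Delta^b_{\rm G/G}}\leq R_1<1.2165 .
\end{align}
\end{corollary}

\begin{IEEEproof}
The upper bound follows from (\ref{eq:main}) and $\Delta^b_{\rm G/G}\geq\Delta^w$. For the lower bound, take $S=S^{(s)}$ with $a_s=\frac3{10}$, so that $s=\frac{289}{560}$. The numerator is $1$ by Lemma~\ref{lem:family}. Integrating (\ref{eq:Fs}) gives $E[S^2]=a_s^2+\frac23(s-a_s)(2a_s+c_s)<0.31585$. Letting $\lambda\to\infty$ in (\ref{eq:poisson}), the denominator is at most $s+E[S^2]/(2s)<0.82209<1/1.2164$.
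\end{IEEEproof}

The shape of the interarrival distribution matters here. If the preemptive server is restricted to Poisson sources, the worst case ratio is $2e/3\approx1.81$. To see this, note that $\inf_\lambda\Delta^p_{\rm M/G}\leq eE[S]$ and $\inf_Y\Delta^b_{\rm G/G}\geq\frac32E[S]$, and that both are equalities for deterministic service. Table~\ref{tab} gives some examples. For gamma service with shape $2$, which is used in \cite{Soysal19}, the periodic source nearly matches the non-preemptive optimum with feedback.

\begin{table}[t]
\centering
\caption{Optimized average ages for $E[S]=1$, rounded to two decimals}
\label{tab}
\begin{tabular}{lccc}
\hline
Service time & $\inf_\lambda\Delta^p_{\rm M/G}$ & $\Delta^p_*$ & $\Delta^w$\\
\hline
Deterministic & 2.72 & 1.50 & 1.50\\
Uniform on $[0,2]$ & 2.00 & 2.00 & 1.64\\
Gamma with shape $2$ & 2.00 & 1.73 & 1.72\\
Exponential & 1.00 & 1.00 & 1.90\\
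\hline
\end{tabular}
\end{table}

\subsection{Age Under a Rate Constraint}

Since preemption discards work, one might suspect that Theorem~\ref{thm:block} relies on generating many more updates than the non-preemptive policy does. This is not the case. Define
\begin{align}
v(p)=\frac{4p^3}3+\frac{p^4}{1-p},\qquad
R_2=\sup_{\substack{p>0,\ x\geq1\\ p(p+x)\leq1}}\ \frac{1+p+x/2}{1+x/2+v(p)/(2x)} .\label{eq:R2}
\end{align}

\begin{theorem}
\label{thm:rate}
For any service time distribution with $E[S^2]<\infty$ and any $m\geq0$,
\begin{align}
\Delta^p_*(m)\leq R_2\,\Delta^w(m).
\end{align}
No smaller constant is valid for all $S$ and $m$, and $1.2207<R_2\leq1.221$.
\end{theorem}

We prove Theorem~\ref{thm:rate} in Section~\ref{sec:pf-rate}. The infimum $\Delta^p_*(m)$ is attained when $m>0$, because $D$ is lower semicontinuous and $D(y)\geq y/2$. Taking $m=E[G]$ gives the following.

\begin{corollary}
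\label{cor:rate}
For any G/G/1/1 system with blocking and $E[S^2]<\infty$, there is a period $y\geq E[G]$ such that $D(y)\leq1.221\,\Delta^b_{\rm G/G}$.
\end{corollary}

The periodic source in Corollary~\ref{cor:rate} generates updates no faster than the blocking system delivers them.

\section{Preemption Versus Causal Bufferless Policies}

A controller that may preempt has a better use for the time that the policy of \cite{Yates15,Sun17} spends waiting. While the age is small, it can make a rapid sequence of short attempts. Once the age reaches a threshold, it can serve one update to completion. We will see that policies of this form give the largest possible advantage over a periodic source. To express their age, define for $\epsilon>0$ and $s\in[\frac12,\frac23]$
\begin{align}
\Psi(\epsilon,s)=\frac12E\big[(S^{(s)})^2\big]-s(1-\epsilon-s)-\int_0^\infty(1-s-\epsilon e^t)^+F_s(t)\,dt .\label{eq:Psi}
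\end{align}

\begin{lemma}
\label{lem:eps}
The equation $\min_{s\in[1/2,2/3]}\Psi(\epsilon,s)=0$ has a unique solution $\epsilon^*$, and the equation $\Psi(\epsilon,\frac12)=0$ has a unique solution $\epsilon_u$. They satisfy $\frac3{13}<\epsilon_u\leq\epsilon^*<0.2313$.
\end{lemma}

We prove Lemma~\ref{lem:eps} in Section~\ref{sec:pf-eps}.

\begin{theorem}
\label{thm:causal}
Let $R_3=1/(1-\epsilon^*)$, so that $1.3<R_3<1.301$. For any service time distribution, and with no constraint on the update rate,
\begin{align}
\Delta^p_*\leq R_3\,\Delta^c .
\end{align}
No smaller constant is valid for all service time distributions. Moreover, when $S$ is uniform on $[0,1]$, we have $\inf_Y\Delta^p_{\rm G/G}>1.3\,\Delta^c$.
\end{theorem}

We prove Theorem~\ref{thm:causal} in Section~\ref{sec:pf-causal}. It needs no moment or density assumption. It shows that a one-dimensional search over (\ref{eq:D}) finds a policy without feedback whose age is within a factor $1.301$ of the causal optimum, whenever the latter is positive. The last statement shows that optimizing over all interarrival distributions, instead of over periods, improves the worst case constant by less than $0.001$.

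\section{Conclusions}

After the source is optimized for a known service time distribution, the two G/G/1/1 disciplines are far from symmetric. Blocking can still be worse than preemption by an unbounded factor. Preemption is worse than blocking by a factor of less than $1.2165$, and by at most $1.221$ under a rate constraint. Without a rate constraint, it is within a factor $1.301$ of every causal bufferless policy. A periodic source suffices for all three guarantees. We have not considered policies that resume interrupted services, or a rate constraint in the comparison with $\Delta^c$.

\section{Appendix}

All ratios above are invariant under a change of the time unit. Throughout the appendix, we use
\begin{align}
J(y)=\frac{2-y-M(y)}{(2-y)^2},\qquad
L_s(y)=2-y-\frac{(2-y)^2}{4s}=s-\frac{(2-2s-y)^2}{4s}
\end{align}
for $0\leq y<2$ and $s>0$. They are related by
\begin{align}
J(y)\geq\frac1{4s}\iff M(y)\leq L_s(y),\label{eq:JL}
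\end{align}
with equality on one side exactly when there is equality on the other.

\subsection{Proof of Theorem~\ref{thm:basic}}
\label{sec:pf-basic}

The function $J$ is locally absolutely continuous on $[0,2)$, with $J(0)=\frac12$ and
\begin{align}
J'(y)=\frac{(2-y)F(y)-2M(y)}{(2-y)^3}\quad\text{a.e.}\label{eq:Jprime}
\end{align}
The inequality $D(y)\geq1$ is equivalent to
\begin{align}
M(y)\geq\left(1-\frac y2\right)F(y).\label{eq:feas}
\end{align}
Therefore, $J$ is nonincreasing on any subinterval of $[0,2)$ in whose interior $D\geq1$.

Let $\sigma=E[S]$. If $\Delta^p_*(t)\leq\sigma+t/2$, there is nothing to prove. Otherwise, choose the time unit so that $\Delta^p_*(t)=1$. Then $t<c<2$, where $c=2-2\sigma$. Since $M(c)\leq\sigma$, we have
\begin{align}
J(t)\geq J(c)\geq\frac{2\sigma-\sigma}{4\sigma^2}=\frac1{4\sigma}.\label{eq:chain}
\end{align}
By (\ref{eq:JL}), $E[(S-t)^+]=\sigma-M(t)\geq(1-\sigma-t/2)^2/\sigma$, which is (\ref{eq:basic}).

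Suppose next that $\Delta^p_*=2\sigma=1$. Then (\ref{eq:chain}) reads $\frac12=J(0)\geq J(1)\geq\frac12$, so $J$ is constant on $[0,1]$. This gives $M(y)=y-y^2/2$ on $[0,1]$, so $S$ is uniform on $[0,1]$. Conversely, the uniform distribution has $D(y)=1$ for $0<y\leq1$ and $D(y)>1$ for $y>1$.

\subsection{Proof of Lemma~\ref{lem:family}}
\label{sec:pf-family}

Write $a=a_s$, $c=c_s$, and $M_s(y)=E[\min(S^{(s)},y)]$. The function $y-L_s(y)$ is strictly increasing for $y\geq0$, and it vanishes at $a$ by (\ref{eq:ac}). Also, $L_s'=\bar F_s$ on $[a,c]$. It follows that
\begin{align}
M_s(y)&=\min(y,L_s(y)), &&0\leq y\leq c,\label{eq:Ms}\\
M_s(y)&=L_s(y)=\left(1-\frac y2\right)F_s(y), &&a\leq y\leq c.\label{eq:Ms2}
\end{align}
Hence $E[S^{(s)}]=L_s(c)=s$, and $D(y)=1$ for positive $y\in[a,c]$.

Now let $Y$ be arbitrary and let $r=E[Y^2]/E[Y]$. Since $M_s\geq sF_s$ everywhere, (\ref{eq:pre}) gives $\Delta^p_{\rm G/G}\geq r/2+s\geq1$ when $r\geq c$. Suppose that $r<c$, and let $\bar r=\max(r,a)$ and $\kappa=F_s(\bar r)/\bar r$. We claim that
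\begin{align}
M_s(y)-\left(1-\frac{\bar r}2\right)F_s(y)\geq\frac\kappa2\,y(\bar r-y),\qquad y\geq0.\label{eq:tangent}
\end{align}
For $y<a$, the left side is $y$, and the claim follows from $\kappa\bar r\leq1$. For $a\leq y\leq c$, the left side is $F_s(y)(\bar r-y)/2$. The claim then follows because $F_s(y)/y=\frac1{2s}+\frac{2-1/s}{y}$ is nonincreasing. For $y\geq c$, the left side is constant and the right side decreases.

Taking expectations in (\ref{eq:tangent}), we obtain
\begin{align}
E[M_s(Y)]-\left(1-\frac{\bar r}2\right)E[F_s(Y)]\geq\frac{\bar r-r}2\,\kappa E[Y]\geq\frac{\bar r-r}2\,E[F_s(Y)].
\end{align}
The last step is trivial if $\bar r=r$. Otherwise, $\bar r=a$ and $F_s(y)\leq\kappa y$ for all $y\geq0$. Thus $E[M_s(Y)]\geq(1-r/2)E[F_s(Y)]$, which gives $\Delta^p_{\rm G/G}\geq1$.

\subsection{Proof of Theorem~\ref{thm:block}}
\label{sec:pf-block}

Let $d=\Delta^p_*$ and $\sigma=E[S]$. Since $d\leq\Delta^p_*(t)$, Theorem~\ref{thm:basic} gives $E[(S-t)^+]\geq((2d-2\sigma-t)^+)^2/(4\sigma)$ for all $t\geq0$. By (\ref{eq:beta}),
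\begin{align}
\beta^2=2\int_\beta^\infty E[(S-t)^+]\,dt\geq\frac{((2d-2\sigma-\beta)^+)^3}{6\sigma}.
\end{align}
This is the first inequality in (\ref{eq:main}). The equation for $R_1$ says that $(2R_1-2)(R_1-\frac12)^2=\frac29$. Applying the arithmetic-geometric mean inequality to $(2R_1-2)\sigma$ and two copies of $(R_1-\frac12)\beta$, we get
\begin{align}
(6\sigma\beta^2)^{1/3}\leq(2R_1-2)\sigma+(2R_1-1)\beta .\label{eq:amgm}
\end{align}
This is the second inequality in (\ref{eq:main}).

For the equality case, take $s$ as in the theorem and let $b=4s(R_1-1)/(2R_1-1)$. Then $R_1(s+b)=1$, and (\ref{eq:amgm}) is an equality for the pair $(s,b)$. Consequently,
\begin{align}
c_s-b=2R_1(s+b)-2s-b=(6sb^2)^{1/3}.
\end{align}
Numerically, $0.512<s<0.513$ and $0.30<b<0.31$, so $a_s<0.3<b<c_s$. Hence $E[((S^{(s)}-b)^+)^2]=(c_s-b)^3/(6s)=b^2$, that is, $\beta=b$. Therefore $\Delta^w=s+b=1/R_1$, while $\Delta^p_*=1$ by Lemma~\ref{lem:family}.

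\subsection{Proof of Theorem~\ref{thm:rate}}
\label{sec:pf-rate}

Choose the time unit so that $E[S]=1$. Let $G$ be feasible in (\ref{eq:wait}), let $x=E[G]\geq\max(1,m)$, and define $p$ by $\Delta^p_*(m)=1+p+x/2$. If $p\leq0$, then $\Delta^p_*(m)\leq1+E[G^2]/(2x)$, which suffices because $R_2>1$, as shown below. Assume that $p>0$. Theorem~\ref{thm:basic} gives
\begin{align}
E[(S-t)^+]\geq\left(\left(p-\frac{t-x}2\right)^+\right)^2,\qquad t\geq x.\label{eq:right}
\end{align}
Since $D(x)\geq\Delta^p_*(m)$, we also have $(1+p)F(x)\leq M(x)\leq1-p^2$. Thus $\bar F(x)\geq p$, and
\begin{align}
E[(S-t)^+]\geq p^2+p(x-t),\qquad 0\leq t\leq x.\label{eq:left}
\end{align}
Setting $t=0$ shows that $p(p+x)\leq1$. In particular, $p<0.62$ and $p^2/(1-p)\leq x$. Next,
\begin{align}
{\rm Var}(G)&=2\int_0^\infty\big(E[(G-t)^+]-(x-t)^+\big)\,dt\\
&\geq2\int_0^{2p}\left(p-\frac u2\right)^2du+2\int_0^x\big(p^2-(1-p)u\big)^+du=v(p),
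\end{align}
where we used $G\geq S$, (\ref{eq:right}), (\ref{eq:left}), and the nonnegativity of the first integrand. By (\ref{eq:R2}),
\begin{align}
\Delta^p_*(m)\leq R_2\left(1+\frac x2+\frac{v(p)}{2x}\right)\leq R_2\left(1+\frac{E[G^2]}{2E[G]}\right).
\end{align}
Taking the infimum over $G$ proves the bound.

For tightness, let $p>0$ and $x\geq1$ satisfy $p(p+x)<1$. Let $S$ be uniform on $[x,x+2p]$ with probability $p$, and equal to $b_0=(1-p(p+x))/(1-p)$ otherwise. Then $E[S]=1$. The number $b=x-p^2/(1-p)$ lies in $[b_0,x)$, and $G=\max(S,b)$ has mean $x$ and variance $v(p)$. For $y\in[x,x+2p]$, we have $\bar F(y)=(x+2p-y)/2$ and $M(y)=1-\bar F(y)^2$, so $D(y)=1+p+x/2$. For larger $y$, $D(y)$ is larger. Thus $\Delta^p_*(x)/\Delta^w(x)$ is at least the ratio in (\ref{eq:R2}). Points with $p(p+x)=1$ are covered by continuity.

Finally, the point $(p,x)=(0.47,1.15)$ shows that $R_2>1.2207$. For $R=1.221$, the arithmetic-geometric mean inequality gives
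\begin{align}
R\left(1+\frac x2+\frac{v(p)}{2x}\right)-\left(1+p+\frac x2\right)\geq0.221-p+h(p),
\end{align}
where $h(p)=\sqrt{R(R-1)v(p)}$. The function $h$ is convex, since it is a multiple of the product of the nonnegative increasing convex functions $p^{3/2}$ and $(\frac13+\frac1{1-p})^{1/2}$. We have $h(0.471)>0.2503$ and $0.998<h'(0.471)<1$. The tangent at $0.471$ then gives $h(p)\geq p-0.221$ for $0<p<0.62$. Hence $R_2\leq1.221$.

\subsection{Proof of Lemma~\ref{lem:eps}}
\label{sec:pf-eps}

The function $\Psi$ is continuous, and it is strictly increasing in $\epsilon$. It therefore suffices to show that $\Psi(\frac3{13},\frac12)<0$ and that $\Psi(0.2313,s)>0$ for all $s$. For $\epsilon\in[\frac3{13},0.2313]$, let
\begin{align}
\theta_s=\ln\frac{1-s}\epsilon\in(0,1).\label{eq:theta}
\end{align}
Direct integration gives
\begin{align}
\Psi\left(\epsilon,\tfrac12\right)=\frac{3\epsilon}2-\frac13-\frac{(1-\theta_{1/2})^2}4 .
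\end{align}
At $\epsilon=\frac3{13}$, this equals $\frac1{78}-\frac14(1-\ln\frac{13}6)^2$, which is negative because $\ln\frac{13}6<0.7732$. From now on, let $\epsilon=0.2313$. Then $\theta_{1/2}>0.7708$, and $\Psi(\epsilon,\frac12)>0.00048$.

Let $\pi_s(t)=E[(S^{(s)}-t)^+]$. Integrating by parts in (\ref{eq:Psi}), we have
\begin{align}
\Psi(\epsilon,s)=\int_0^1\pi_s(t)\,dt-s(1-\epsilon-s)-\int_0^{\theta_s}\epsilon e^t\big(t-s+\pi_s(t)\big)\,dt .
\end{align}
This is Lipschitz in $s$. With $\omega(t)=1-\epsilon e^t\mathbf 1\{t<\theta_s\}>0$, its derivative is almost everywhere
\begin{align}
\partial_s\Psi=\theta_s+\pi_s(\theta_s)+\int_0^1\omega(t)\,\partial_s\pi_s(t)\,dt .
\end{align}
By (\ref{eq:Ms}), $\partial_s\pi_s(t)$ equals $1$ on $(0,a_s)$, equals $1-(2-t)^2/(4s^2)$ on $(a_s,c_s)$, and vanishes on $(c_s,1)$. On the last two intervals it is at least $1-(2-t)^2$. Since $e^t(3-t)^2$ is an antiderivative of $e^t((2-t)^2-1)$, we obtain $\partial_s\Psi\geq H(s)+K(a_s)$, where
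\begin{align}
H(s)=\theta_s+\epsilon e^{\theta_s}(3-\theta_s)^2-\frac43-9\epsilon,\qquad
K(a)=\int_0^a(1-\epsilon e^t)(2-t)^2\,dt .
\end{align}

The function $H$ increases with $\theta_s$, and so it decreases with $s$. The function $K$ is increasing on $[0,\frac23]$. The value $a_s=\frac13$ corresponds to $s=\frac{25}{48}$, and
\begin{align}
H\left(\tfrac{25}{48}\right)>-0.22,\quad H\left(\tfrac23\right)>-0.74,\quad K\left(\tfrac1{10}\right)>0.28,\quad K\left(\tfrac13\right)>0.76 .
\end{align}
The last two bounds follow from $K(a)\geq(1-\epsilon e^a)(8-(2-a)^3)/3$. Hence $\Psi$ increases with $s$ when $a_s\geq\frac1{10}$. When $a_s\leq\frac1{10}$, we have $s-\frac12\leq\frac1{720}$, and therefore $\Psi(\epsilon,s)>0.00048-0.22/720>0$. This proves the lemma.

\subsection{Proof of Theorem~\ref{thm:causal}}
\label{sec:pf-causal}

We use the standard verification argument for average cost control. The quantity $Q$ below is the residual in an optimality equation of the type in \cite[Theorem 2]{Li26}. The main task is to find test functions for which $Q\geq0$ under every service time distribution with $\Delta^p_*=1$.

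Let $\epsilon=\epsilon^*$ and $\delta=1-\epsilon$, and let $\theta_s$ be as in (\ref{eq:theta}). By Lemma~\ref{lem:eps},
\begin{align}
0.23<\epsilon<0.2313,\qquad \delta<0.77,\qquad 0.77<\theta_{1/2}<0.774.\label{eq:nums}
\end{align}
For $s\in[\frac12,\frac23]$ and $x\geq0$, define
\begin{align}
V_s(x)=\int_0^x\max(1-\epsilon e^t,s)\,dt,\qquad w_s(x)=x-\delta+V_s'(x).
\end{align}
On $[0,\theta_s]$, both functions equal $U(x)=x-\epsilon(e^x-1)$. Beyond $\theta_s$, they are linear with slopes $s$ and $1$, respectively. The function $V_s$ is increasing and concave in $x$, it is nondecreasing in $s$, and $U(x)\leq V_s(x)\leq x$. The function $w_s$ is nonnegative, and its slopes lie in $[\frac12,1]$.

For a stage that starts at age $A$ and serves an update with cutoff $y$, define
\begin{align}
Q^F_s(A,y)=E\bigg[&\int_0^{\min(S,y)}(A+t-\delta)\,dt+V_s(S)\mathbf 1\{S\leq y\}\nonumber\\
&+V_s(A+y)\mathbf 1\{S>y\}\bigg]-V_s(A).\label{eq:Q}
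\end{align}
Using the definition of $w_s$, we can write this in two other forms:
\begin{align}
Q^F_s(A,y)&=E\bigg[\int_0^{\min(S,y)}w_s(A+t)\,dt-\big(V_s(A+S)-V_s(S)\big)\mathbf 1\{S\leq y\}\bigg]\label{eq:Q1}\\
&=\int_0^y\big(A+w_s(t)\big)\bar F(t)\,dt+\bar F(y)\big(V_s(A+y)-V_s(y)\big)-V_s(A).\label{eq:Q2}
\end{align}
If $s\leq\sigma$ and $A\leq\theta_\sigma$, then $V_s\leq V_\sigma$ with equality at $A$. Hence (\ref{eq:Q}) gives
\begin{align}
Q^F_\sigma(A,y)\geq Q^F_s(A,y),\qquad s\leq\sigma,\ A\leq\theta_\sigma.\label{eq:mono}
\end{align}
Also, substituting $V_s'(t)=s+(1-s-\epsilon e^t)^+$ into (\ref{eq:Q2}) gives, for all $A\geq0$,
\begin{align}
Q^{F_s}_s(A,c_s)=\Psi(\epsilon,s)+\int_A^\infty(1-s-\epsilon e^t)^+\,dt .\label{eq:commit}
\end{align}

We first treat the family $F_s$, and then reduce the general case to it.

\begin{lemma}
\label{lem:special}
If $s\in[\frac12,\frac23]$, $0\leq A\leq\theta_s$, and $a_s\leq y\leq c_s$, then $Q^{F_s}_s(A,y)\geq0$.
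\end{lemma}

\begin{IEEEproof}
Write $a=a_s$, $c=c_s$, and $q(y)=Q^{F_s}_s(A,y)$. This function is continuous on $[a,c]$. We show that it is nonnegative at both endpoints and has no interior minimum. At the right endpoint, $q(c)\geq\Psi(\epsilon,s)\geq0$ by (\ref{eq:commit}) and the definition of $\epsilon^*$.

Consider the left endpoint. If $a=0$, then $q(a)=0$. Let $a>0$. By (\ref{eq:mono}), it suffices to bound $Q^{F_s}_{1/2}(A,a)$. For this step, write $V=V_{1/2}$ and $\theta=\theta_{1/2}$, so that $A\leq\theta$ and $a\leq\frac23<\theta$. For $0\leq t\leq a$, the convexity of $e^t$ gives
\begin{align}
V'(t)-V'(A+t)=\epsilon\min\big(e^t(e^A-1),\,e^\theta-e^t\big)\geq\epsilon(e^A-1)\left(1-\frac t\theta\right).
\end{align}
Integrating over $[0,a]$, we get $V(A+a)-V(a)\leq U(A)-\frac a2\epsilon(e^A-1)$. In addition, $w_{1/2}(A+t)\geq U(A)+t/2$, and $F_s(a)=a/(1-a/2)$ by (\ref{eq:Ms2}). Now (\ref{eq:Q1}) yields
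\begin{align}
\frac{1-a/2}{a}\,q(a)&\geq\left(1-\frac a2\right)\left(U(A)+\frac a4\right)-U(A)+\frac a2\epsilon(e^A-1)\\
&\geq a\left(\frac16-\frac A2+\epsilon(e^A-1)\right)\geq a\left(\frac23-\frac\theta2-\epsilon\right)>0 .
\end{align}
Here we used $a\leq\frac23$, then minimized over $A$, and then used (\ref{eq:nums}).

It remains to exclude an interior minimum. Now write $V=V_s$ and $w=w_s$. By (\ref{eq:Q1}), $q'=\phi/(2s)$ on $(a,c)$, where
\begin{align}
\phi(y)=(c-y)\,w(A+y)-V(A+y)+V(y).
\end{align}
Suppose that $q$ has a minimum at some $y\in(a,c)$. Then $\phi(y)=0$, and the right derivative of $\phi$ at $y$ is nonnegative. Let $u=c-y$ and $z=w(A+y)$. Since $w'\leq1$ and $V'\geq s$, these two conditions give
\begin{align}
V(y)=V(A+y)-uz,\qquad s-u\leq V'(y)-z.\label{eq:two}
\end{align}
We have $z\geq w(y)=y-\delta+V'(y)$ and $s-u=y+3s-2$. Hence the second condition implies that $2y+3s\leq2+\delta<2.77$. As $s\geq\frac12$, we get $y<0.635$. As $y>a$, we also get $a<0.53$ from (\ref{eq:ac}). Consequently,
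\begin{align}
2s-1=\frac{a^2}{4(1-a)}\leq0.29y,\qquad 0<1-u=y+2s-1\leq1.29y.\label{eq:small}
\end{align}

By (\ref{eq:nums}), $U(\theta_s)\leq U(\theta_{1/2})=\theta_{1/2}+\epsilon-\frac12<0.51$. The functions $V$ and $w$ agree up to $\theta_s$ and have slopes $s$ and $1$ afterwards. Therefore,
\begin{align}
V(A+y)\leq\min\big(z,\ 0.51+s(z-0.51)\big).
\end{align}
Insert this into the first condition of (\ref{eq:two}), using the first term of the minimum if $z\leq0.51$ and the second otherwise. With $U\leq V$ and (\ref{eq:small}), we obtain
\begin{align}
U(y)\leq0.51(1-u)+\xi\leq0.66y+\xi,\qquad \xi=(s-u)(z-0.51)^+.\label{eq:contra}
\end{align}

The function $U(x)-0.66x$ is concave and vanishes at $0$. By (\ref{eq:nums}), it exceeds $0.01$ at both $x=\frac13$ and $x=0.635$. It is therefore positive at $y$, and (\ref{eq:contra}) forces $\xi>0$. Then $y+3s-2>0$, and (\ref{eq:small}) gives $y>\frac13$. It follows that $U(y)-0.66y>0.01$ and $V'(y)\leq0.68$. But the second condition of (\ref{eq:two}) now gives
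\begin{align}
\xi\leq(0.68-z)(z-0.51)\leq\frac{0.17^2}4<0.01,
\end{align}
which contradicts (\ref{eq:contra}).
\end{IEEEproof}

\begin{lemma}
\label{lem:general}
If $\Delta^p_*=1$, then there is $\sigma\in[\frac12,\frac23]$ such that $Q^F_\sigma(A,y)\geq0$ for all $A\geq0$ and $0<y<\infty$.
\end{lemma}

\begin{IEEEproof}
Inequality (\ref{eq:feas}) holds for all $y$, and $J$ is nonincreasing on $[0,2)$. Let $c\in(0,2)$ be the unique solution of $M(c)=1-c/2$, and let $\sigma=M(c)$. Then $1/(4\sigma)=J(c)\leq J(0)=\frac12$ and $\sigma\leq c=2-2\sigma$. Hence $\sigma\in[\frac12,\frac23]$ and $c=c_\sigma$.

The expression inside the expectation in (\ref{eq:Q1}) is nondecreasing in $S$, because $w_\sigma\geq0$ and $V_\sigma$ is increasing and concave. We may therefore replace $S$ by $\min(S,c)$. This leaves $M$ unchanged on $[0,c]$ and preserves (\ref{eq:feas}). After the replacement, all cutoffs $y\geq c$ are equivalent, so we assume that $y\leq c$. For $A>\theta_\sigma$, (\ref{eq:Q2}) and (\ref{eq:feas}) give
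\begin{align}
\partial_AQ^F_\sigma(A,y)=M(y)-\sigma F(y)\geq\frac{c-y}2F(y)\geq0 .
\end{align}
So we may also assume that $A\leq\theta_\sigma$.

Define $s$ by $J(y)=1/(4s)$. Since $J(0)\geq J(y)\geq J(c)$, we have $\frac12\leq s\leq\sigma$, and so $y\leq c_s$. By (\ref{eq:JL}), $L_s(y)=M(y)\leq y$, and so $y\geq a_s$. The monotonicity of $J$, together with (\ref{eq:JL}), (\ref{eq:feas}), (\ref{eq:Ms}) and (\ref{eq:Ms2}), now gives
\begin{align}
M(t)\leq M_s(t)\ \text{ for }t\leq y,\qquad M(y)=M_s(y),\qquad F(y)\leq F_s(y).\label{eq:compare}
\end{align}
The integral in (\ref{eq:Q2}) equals $(A+w_s(y))M(y)-\int_0^yw_s'(t)M(t)\,dt$, where $w_s'\geq0$. The coefficient of $\bar F(y)$ in (\ref{eq:Q2}) is nonnegative. Using (\ref{eq:mono}), (\ref{eq:compare}), and Lemma~\ref{lem:special} in turn, we conclude that
\begin{align}
Q^F_\sigma(A,y)\geq Q^F_s(A,y)\geq Q^{F_s}_s(A,y)\geq0 .
\end{align}
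\end{IEEEproof}

\emph{The bound.} We always have $\Delta^p_*<\infty$, and the case $\Delta^p_*=0$ is trivial. So assume that $\Delta^p_*=1$, and take $\sigma$ from Lemma~\ref{lem:general}. Fix a policy and a horizon $T$. Shorten each idle time or cutoff, if necessary, so that no stage runs past $T$. Let $T_n$ be the end of the $n$th stage, with $T_0=0$ and with $T_n=T$ once the horizon is reached. Define
\begin{align}
X_n=\int_0^{T_n}(\Delta(t)-\delta)\,dt+V_\sigma(\Delta(T_n)).\label{eq:X}
\end{align}
Given the past and the controller's choice, the expected increment of $X_n$ is $Q^F_\sigma(A,y)\geq0$ in a service stage. It is $\int_0^yw_\sigma(A+t)\,dt\geq0$ in an idle stage. Thus $X_n$ is a bounded submartingale with $X_0\geq0$.

Let $g(T)=E\int_0^T(\Delta(t)-\delta)\,dt$. Letting $n\to\infty$ and using $V_\sigma(x)\leq x$, we get $g(T)+E[\Delta(T)]\geq0$ for every $T$. Equivalently, $g+g'+\delta\geq0$ almost everywhere. Hence $e^T(g(T)+\delta)$ is nondecreasing, and $g(T)\geq-\delta$. Dividing by $T$, we see that the average age is at least $\delta$. This proves $\Delta^c\geq\delta=1/R_3$.

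\emph{Tightness.} Choose $s$ with $\Psi(\epsilon,s)=0$, and let $\eta>0$ be small. If $s=\frac12$, let $S=S^{(s)}$. If $s>\frac12$, take $\eta<a_s$, and let $S$ equal $\eta$ with probability $\eta$ and have cdf $F_s$ otherwise. In both cases, $S\leq1$, $F(\eta)=\eta$, and $|F-F_s|\leq\eta$.

In the first case, $\Delta^p_*=1$. In the second case, $D(y)=\infty$ for $y<\eta$, and $D(y)\geq M(\eta)/\eta=1$ for $\eta\leq y<a_s$. For $y\geq a_s$, we have $F_s(y)\geq F_s(a_s)>0$, so Lemma~\ref{lem:family} gives $D(y)\geq1-O(\eta)$ uniformly in $y$. Thus $\Delta^p_*\geq1-O(\eta)$ in both cases.

Consider the policy that never idles, uses cutoff $\eta$ when the starting age $A$ is below $\theta_s$, and serves to completion otherwise. All starting ages after the first are at most $1$, so we may assume that the first is as well. If $A<\theta_s$, then $w_s(A)=V_s(A)$, and (\ref{eq:Q1}) gives
\begin{align}
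Q^F_s(A,\eta)=\eta w_s(A)-\eta V_s(A)+O(\eta^2)=O(\eta^2).
\end{align}
Such a stage has mean length at least $\eta(1-\eta)$. If $\theta_s\leq A\leq1$, then (\ref{eq:Q2}) and (\ref{eq:commit}) give
\begin{align}
Q^F_s(A,c_s)=\Psi(\epsilon,s)+O(\eta)=O(\eta).
\end{align}
Such a stage has mean length at least $\frac14$.

Therefore, in every stage, the expected increment of (\ref{eq:X}), with $\sigma=s$, is at most $C\eta$ times the mean length of the stage, where $C$ does not depend on $\eta$ or $A$. Sum over the stages that start before $T$. Their number has finite mean, since their lengths are bounded and their conditional mean lengths are bounded below. The last one ends before $T+1$, and the age is bounded. We obtain $g(T)\leq C\eta T+O(1)$, so $\Delta^c\leq\delta+C\eta$. Letting $\eta\to0$ shows that $R_3$ cannot be decreased.

The construction applies without change to $\epsilon=\epsilon_u$ and $s=\frac12$, since it needs only $\Psi(\epsilon,s)=0$ and $0<\theta_s<1$. For the uniform distribution on $[0,1]$, it gives $\Delta^c\leq1-\epsilon_u<\frac{10}{13}$, while $\inf_Y\Delta^p_{\rm G/G}=1$ by Lemma~\ref{lem:family}. This proves the last statement of the theorem.

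\begin{thebibliography}{99}

\bibitem{Kaul12} S.~K. Kaul, R.~D. Yates, and M.~Gruteser, ``Status updates through queues,'' in \emph{CISS}, 2012.

\bibitem{Costa16} M.~Costa, M.~Codreanu, and A.~Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp.~1897--1910, 2016.

\bibitem{Najm16} E.~Najm and R.~Nasser, ``Age of information: The gamma awakening,'' in \emph{IEEE ISIT}, 2016.

\bibitem{Najm17} E.~Najm, R.~D. Yates, and E.~Soljanin, ``Status updates through M/G/1/1 queues with HARQ,'' in \emph{IEEE ISIT}, 2017.

\bibitem{Soysal19} A.~Soysal and S.~Ulukus, ``Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~11, pp.~7477--7489, 2021. Our citations refer to the 2019 version, arXiv:1905.13743.

\bibitem{Inoue19} Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, pp.~8305--8324, 2019.

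\bibitem{Talak18} R.~Talak, S.~Karaman, and E.~Modiano, ``Can determinacy minimize age of information?'' arXiv:1810.04371, 2018.

\bibitem{Kesidis19} G.~Kesidis, T.~Konstantopoulos, and M.~Zazanis, ``The distribution of age-of-information performance measures for message processing systems,'' arXiv:1904.05924, 2019.

\bibitem{Bedewy19} A.~M. Bedewy, Y.~Sun, and N.~B. Shroff, ``Minimizing the age of information through queues,'' arXiv:1709.04956, 2017.

\bibitem{Moltafet25} M.~Moltafet, H.~R. Sadjadpour, Z.~Rezki, M.~Codreanu, and R.~D. Yates, ``AoI in M/G/1/1 queues with probabilistic preemption,'' arXiv:2502.00274, 2025.

\bibitem{Akar26} N.~Akar, M.~Moltafet, S.~Ulukus, M.~Codreanu, and R.~D. Yates, ``Squeezing the most out of preemption for AoI minimization: Single-source case,'' arXiv:2607.19216, 2026.

\bibitem{Yates15} R.~D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{IEEE ISIT}, 2015.

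\bibitem{Sun17} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, pp.~7492--7508, 2017.

\bibitem{Arafa19} A.~Arafa, R.~D. Yates, and H.~V. Poor, ``Timely cloud computing: Preemption and waiting,'' arXiv:1907.05408, 2019.

\bibitem{Champati20} J.~P. Champati, R.~R. Avula, T.~J. Oechtering, and J.~Gross, ``On the minimum achievable age of information for general service-time distributions,'' arXiv:2001.06831, 2020.

\bibitem{Li26} A.~Li, Y.~\.{I}nce, and E.~Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026. Conference version: arXiv:2601.16624.

\bibitem{Luby93} M.~Luby, A.~Sinclair, and D.~Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Information Processing Letters}, vol.~47, no.~4, pp.~173--180, 1993.

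\end{thebibliography}

\end{document}
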